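# Limits on the Formal Verification of Station Keeping Maneuvers: Undecidability with One Edge-Triggered Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the verification of station keeping for a Dubins vehicle cannot be fully automated once the control law has one bit of memory. Our laws read only the exact bearing of the station, and flip their bit when it arrives at one of finitely many values. We first determine all polynomial steering modes that have a rational first integral. From such modes we build a fixed one-bit law for which reaching the station keeping region from a given pose is undecidable, and another for which staying within a fixed range is undecidable. With five memory values, undecidability persists even when the outcome is promised to be the same from every pose that does not point straight at the station.

## 1 Introduction

Algebraic invariants make it possible to reason about a hybrid system without solving its differential equations. Martin, Ghorbal, Goubault and Putot [11] use them to verify a law of Jaulin [8], which steers a Dubins vehicle from the bearing of its station alone. They generate a rational first integral for one mode of this law, and deduce that a small region around the station is invariant and reachable. They ask how far such proofs can be automated, and suggest designing control laws so that invariants of this kind are easy to generate.

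This paper establishes two limits on that program. First, a polynomial mode has a rational first integral exactly when it is $c\sin^m\varphi$ with $m=0$ or $m\ge3$, where $\varphi$ is the bearing (Theorem 1). Second, using only such modes does not make verification decidable. In the noise-free model, one bit of memory, flipped when the bearing arrives at a threshold, makes both safety and reachability from a given pose undecidable (Theorems 2 and 3). Some safe trajectories then have no semialgebraic invariant, and the time needed to reach the station has no computable bound. Three more memory values remove the dependence on the initial pose, provided $\varphi\neq0$ (Theorem 4).

## 2 The Station Keeping Maneuver with Memory

We use the model of [11]. Let $d>0$ be the range of the station, $\varphi$ its bearing, $g=\cos\varphi$ and $h=\sin\varphi$. With turning rate $u$,

$$\dot d=-g,\qquad \dot\varphi=\frac hd+u. \tag{1}$$

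Dividing $u$ by a constant $L>0$ multiplies ranges and times by $L$ and changes nothing else. The functions $p=dh$ and $V=d^2+2dh$ satisfy

$$\dot p=dgu,\qquad \dot V=2dg(u-1). \tag{2}$$

Jaulin's law is $u=1$ for $g\le\sqrt2/2$ and $u=-h$ otherwise. The station keeping region of [11] is $V\le0$. In it, $h<0$ and $d\le2$.

**Definition 1 (Controller).** A *sector law* is a function $u(\varphi)\in[-1,1]$ obtained by cutting the circle into finitely many arcs and choosing on each arc a polynomial in $(g,h)$, called a *mode*. A *controller* has finitely many memory values. Each value $b$ has a sector law $u_b$ and a finite set of bearings, its *triggers*, each labeled with a new memory value. All coefficients, and the cosines of all endpoints and triggers, are real algebraic numbers.

While the memory is $b$, the vehicle follows (1) with $u=u_b$, in the sense of Filippov [5]. The memory is updated at the first instant, strictly after the previous update if there was one, at which $\varphi$ is a trigger of $b$.

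The memory is thus edge-triggered, and the pose is never reset. Jaulin's law is a controller with a single memory value. A *one-bit* controller has the values $0$ and $1$.

We need two elementary facts. The second is a variant of the sliding motion observed in [11, Remark 2]. Let $u_*$ be the sector law equal to $1$ for $g\le\sqrt2/2$ and to $0$ otherwise.

**Lemma 1.**

1. *If $u=1$ and $V>0$, then $V$ is constant, $\dot\varphi>1/2$, and $d$ is determined by $V$ and $h$.*
2. *Under $u_*$, the solution from $\varphi=7\pi/4$, $d\ge\sqrt2/2$ is unique. It slides along this ray to $d=\sqrt2/2$, then follows the closed orbit $V=-1/2$ of the mode $u=1$.*

*Proof.* If $V>0$, then $h/d>-1/2$ and $d$ is the only positive root of $d^2+2dh=V$. With (2), this proves the first claim.

On the ray $\varphi=7\pi/4$ with $d>\sqrt2/2$, we have $\dot\varphi>0$ for $u=1$ and $\dot\varphi<0$ for $u=0$. The solution therefore slides, with $\dot d=-\sqrt2/2$, until $d=\sqrt2/2$ and $V=-1/2$. Since $V+1=(d+h)^2+g^2$, this level curve lies in $g\le\sqrt2/2$. Finally, $u_*$ is nonincreasing on $(\pi,2\pi)$, so the field is locally one-sided Lipschitz there and solutions are unique in forward time. ∎

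## 3 Modes with Rational Invariants

By a *rational first integral* of a mode we mean a rational function of $(d,g,h)$ that is nonconstant on the state space and constant along the solutions of (1). The function $V$ is one for $u=1$. We now find all the modes that have one.

Suppose that the mode $u\not\equiv0$ has a rational first integral $F$. Let $\varphi$ be complex, replace $d$ by $v=h+du$, and multiply the field by $d$. Then $F$ becomes a nonconstant meromorphic first integral of

$$\varphi'=v,\qquad v'=gh+v(v-h)\,\frac{u_\varphi}{u}. \tag{3}$$

**Lemma 2.** *Every complex zero of $u$ is a zero of $\sin\varphi$.*

*Proof.* Let $\varphi_0$ be a zero of order $j$ with $h_0=\sin\varphi_0\neq0$. Multiplying (3) by $s=\varphi-\varphi_0$ gives the holomorphic field

$$s'=sv,\qquad v'=sgh+v(v-h)(j+O(s)).$$

It has a formal invariant curve $v=\psi(s)$ with $\psi(0)=0$. Indeed, in the equation $s\psi\psi_s=sgh+\psi(\psi-h)(j+O(s))$, each new coefficient of $\psi$ appears with the nonzero factor $-jh_0$. Since $gh\not\equiv0$, we have $\psi\ne0$. The variable $y=v-\psi(s)$ satisfies $y'=y\,B(s,y)$ with $B(0,0)=-jh_0$.

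Expand $F=F_l(s)y^l+\cdots$ in increasing powers of $y$, where $F_l$ is a nonzero formal Laurent series. The lowest-order term of the equation $F'=0$ is

$$s\psi\,\frac{dF_l}{ds}+l\,B(s,0)F_l=0.$$

If $l=0$, then $F_l$ is a constant, which we subtract from $F$. So we may assume $l\neq0$. The logarithmic derivative of $F_l$ then has a pole of order at least two, which is impossible. ∎

**Lemma 3.** *We have $u=ch^m$ for a real $c$ and an integer $m\ge0$.*

*Proof.* The mode is a Laurent polynomial in $e^{i\varphi}$. Its extreme exponents are opposite because it is real, and its only possible roots are $\pm1$ by Lemma 2. Hence $u$ is a multiple of $\sin^a(\varphi/2)\cos^b(\varphi/2)$ with $a+b$ even.

At the equilibrium $(\varphi,v)=(\pi/2,0)$, the linear part of (3) is

$$s'=v,\qquad v'=-s-\ell v,\qquad \ell=(a-b)/2\in\mathbb Z.$$

Write $F$ as a quotient of holomorphic germs. The quotient of their lowest homogeneous parts is a first integral of this linear system. If it is a constant, subtract that constant from $F$; the new quotient has positive degree. So the linear system has a nonconstant rational first integral, and its generic orbits are algebraic. This rules out a Jordan block, whose orbits involve a logarithm, and forces the ratio $\omega$ of the eigenvalues to be rational.

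Now $\omega+1/\omega=\ell^2-2$ is an integer, so $\omega=\pm1$. The value $\omega=1$ gives a Jordan block. Hence $\omega=-1$, $\ell=0$ and $a=b$. ∎

**Theorem 1 (Rationally Integrable Modes).** *A real polynomial mode has a rational first integral if and only if it equals $ch^m$ on the circle, with $c\in\mathbb R$ and $m=0$ or $m\ge3$.*

*Proof.* By Lemma 3, it suffices to examine $u=ch^m$. Equation (2) gives $p^{-m}\dot p+c\,d^{1-m}\dot d=0$. For $m\notin\{1,2\}$, a rational first integral is

$$\frac{p^{1-m}}{1-m}+c\,\frac{d^{2-m}}{2-m}.$$

For $m=1$ the function $p\exp(cd)$ is conserved, and for $m=2$ so is $1/p-c\ln d$. When $c\neq0$, it follows that $p$ and $d$ are algebraically independent along generic orbits. As $g$ and $h$ are algebraic functions of $(p,d)$, no rational first integral exists. ∎

In particular, no increase in template degree can produce an analogue of $V$ for Jaulin's mode $u=-h$. From now on we use only the *circular* modes $u=c$, including straight flight, and the *Kepler* modes $u=ch^3$. The latter describe conics with a focus at the station, by the classical formula for the curvature of a conic.

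## 4 Computing with the Range

We first simulate a counter machine by iterating a program that acts on one real number and contains no tests. We then have the vehicle execute this program once per lap.

### 4.1 A Program without Tests

The starting point is a construction of Conway [4], recalled in the form we need.

**Lemma 4.** *There are an integer $k\ge2$ and positive rationals $r_1,\dots,r_k$ such that the map $C(n)=r_in$ for $n\equiv i\pmod k$ preserves the positive integers, and the recursively enumerable set*

$$\mathcal H=\{n\ge1:\ C^j(n)\equiv1\ (\mathrm{mod}\ k)\text{ for some }j\ge0\}$$

*is undecidable.*

*Proof.* Take a two-counter machine with an undecidable halting problem [12], and make it empty its counters before halting. Label the halting instruction by $1$ and the others by distinct primes at least $5$. Encode the instruction labeled $P$ and the counters $(a,b)$ by $n=P\,2^a3^b$. Let $k$ be $6$ times the product of the labels.

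The residue of $n$ modulo $k$ determines the instruction and which counters vanish. A step thus multiplies $n$ by a rational that depends only on this residue, and whose denominator divides $\gcd(n,k)$. Use the multiplier $1$ for all remaining residues. The only configuration congruent to $1$ is the halting one. ∎

**Definition 2 (Admissible Map).** The *elementary operations* on a bounded set $D\subset\mathbb R$ are the following, with real algebraic constants:

- $x\mapsto ax+b$, with $a\ne0$;
- $x\mapsto1/x$, if $\inf D>0$;
- $x\mapsto\sqrt{x^2+\sigma}$, if $x^2+\sigma>0$ on $D$.

A map on $D$ is *admissible* if it is a finite composition of elementary operations, each valid on the image of $D$ under the preceding ones.

All constants chosen below are algebraic. A Möbius map is admissible when its pole is outside the closed convex hull of $D$. If $b\notin D$, the *fold* $x\mapsto\max(x,2b-x)$ is admissible, by taking $\sigma=0$. If moreover $b>0$ and $\inf D>0$, so is $x\mapsto\max(x,b^2/x)$, since it is the absolute value in the coordinate $(x-b)/(x+b)$.

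Folds let us move a small part of the data while the rest stays in place.

**Lemma 5.** *Let $B$ be bounded and $a<\inf B$. Let $M$ be an orientation-preserving Möbius map with $a<M(a)<\inf B$. Suppose that $M$ has a fixed point in $\mathbb R\cup\{\infty\}$, but none in $[a,\sup B]$. Then, for some neighborhood $U$ of $a$, the map equal to $M$ on $U$ and to the identity on $B$ is admissible.*

*Proof.* Suppose $M$ has one fixed point. After a Möbius change of coordinate, finite and increasing on $[a,\sup B]$, we have $M(x)=x+2\ell$ with $\ell>0$. Choose $b\in(a,a+\ell)$, and fold first at $b$, then at $b+\ell$. Both points lie below $\inf B$, so $B$ does not move. A point $x$ near $a$ goes to $2b-x<b+\ell$, and then to $x+2\ell$.

If $M$ has two fixed points, choose the coordinate so that the data are positive and $M(x)=\ell^2x$ with $\ell>1$. Use the multiplicative folds at $b$ and $b\ell$, where $b\in(a,a\ell)$. In both cases, finish by undoing the change of coordinate. ∎

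Fix a rational $\delta>0$ such that $\xi=2-20\delta$ satisfies

$$\xi>1,\qquad \xi^2\ne r_i,\qquad \xi^2(1+3/r_i)>4\qquad(1\le i\le k). \tag{4}$$

Every sufficiently small $\delta$ will do. For positive integers $m,n$, put

$$x_n=\sqrt{1+2\delta/n},\qquad z(m,n)=m+\frac{\delta}{x_n+1}.$$

The encoding rests on the identity

$$z(n,n)=\frac{\delta}{x_n-1}. \tag{5}$$

A Möbius map thus turns $x_n$ into a number whose integer part is $n$ and whose fractional part is again a Möbius image of $x_n$. We can count the integer part down, and learn $n$ modulo $k$, without losing $n$.

Let $N>k+1$ be a large integer with $N\equiv1\pmod k$, so that $C(Nn)=NC(n)$. Call a pair $(m,n)$ *valid* if $N$ divides $n$, $1\le m\le n$, and $m\equiv n\pmod k$. Its *code* is $1/z(m,n)\in(0,1)$. The code exceeds $3/4$ if $m=1$, and is below $1/2$ otherwise.

**Proposition 1.** *If $N$ is large enough, the following map $f$, defined on the codes of valid pairs with $m\ge2$, is admissible:*

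$$(m,n)\longmapsto\begin{cases}(m-k,\ n)&\text{if }m>k,\\ (C(n)-k,\ C(n))&\text{if }2\le m\le k.\end{cases}$$

*Proof.* For $i=2,\dots,k$ in turn, we replace each $z=z(i,n)$ by $z'=z(n',n')$, where $n'=r_in$, and leave the other values unchanged. When the turn of $i$ comes, all other values satisfy $z>i+1$. Call them *idle*, and write $t=1/(z-i)\in(0,1)$ for them. Call the values $z(i,n)$ *active*.

Each use of Lemma 5 below needs the active values to be close to their limit as $n\to\infty$. The constants do not depend on $N$, so a large $N$ ensures this.

*Step 1.* Pass from $1/z$ to $x=\delta/(z-i)-1$. This is admissible because $z\ge i+\delta/3$ on the data. Then fold at $1/2$. The active values become $x_n$, close to $1$. The idle values become $2-\delta t$, and they remain there until Step 5. We take $B=(2-\delta,2)$.

*Step 2.* The affine map $A(y)=\xi^2(1+(y-1)/r_i)$ sends $x_n^2$ to $(\xi x_{n'})^2$. By (4), it has a finite fixed point $y_0\notin[1,4]$. The coordinate $X=\sqrt{|x^2-y_0|}$ is admissible near $[1,2]$, and so is its inverse. This is immediate if $y_0<1$. If $y_0>4$, the map is an involution and

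$$\sqrt{y_0-x^2}=\frac{y_0}{\sqrt{y_0+(x^{-2}-1/y_0)^{-1}}}.$$

In the coordinate $X$, the map $x\mapsto\sqrt{A(x^2)}$ is a dilation. It moves the point $x=1$ to $x=\xi$, which lies between $1$ and $B$. Lemma 5, with $X$ replaced by $-X$ if $y_0>4$, turns the active values into $\xi x_{n'}$. By (5), this equals $\xi+\xi\delta/z'$.

*Step 3.* Let $\varepsilon=\xi\delta/i<\delta$. The Möbius map

$$\xi+v\longmapsto\xi+\varepsilon+\frac{4v}{1-v/\varepsilon}$$

has the single fixed point $\xi-\varepsilon$, and sends $\xi$ to $\xi+\varepsilon<\inf B$. Lemma 5 turns the active values into $\xi+\varepsilon+4\xi\delta t'$, where $t'=1/(z'-i)\in(0,1)$.

*Step 4.* The affine map $x\mapsto2-2\delta+(x-\xi-\varepsilon)/(4\xi)$ sends $\xi+\varepsilon$ to $2-2\delta$. It sends $2$ to at least $2-2\delta+19\delta/8>2$, so it has no fixed point in $[\xi+\varepsilon,2]$. Lemma 5 turns the active values into $2-2\delta+\delta t'$.

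*Step 5.* The map $x\mapsto1-|x-2+\delta|/\delta$ returns $t$ on idle values and $t'$ on active ones. Applying $x\mapsto x/(1+ix)$ gives $1/z$ and $1/z'$ respectively.

After the turn of $i=k$, all values satisfy $z>k+1$. The admissible map $1/z\mapsto1/(z-k)$ completes the construction. ∎

Consequently, the iterates of $f$ on the code of $(Nn,Nn)$ reach a value above $3/4$ if $n\in\mathcal H$, and stay below $1/2$ forever otherwise.

### 4.2 Flying the Program

The computation takes place at bearings $0<\varphi<\pi$, and the register is $q=1/p>0$. Straight flight preserves $q$ and increases $\varphi$. The two curved modes have the same phase portrait.

**Lemma 6.** *Let $c>0$. Put $w=cd-h$ in the mode $u=-c$, and $w=h-q/c$ in the mode $u=-ch^3$. In both cases,*

$$\dot g=\omega w,\qquad \dot w=-\omega g$$

*with $\omega>0$ when $h>0$. In particular, $h^2-w^2$ is conserved. If $|w|<h$ initially, the orbit is periodic and stays in $h>0$, $0<d<\infty$.*

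*Proof.* Differentiation using (1) and (2) gives $\omega=h/d$ in the first mode and $\omega=ch^3$ in the second. The inequality $|w|<h$ says that the circle described by $(w,g)$ has radius less than $1$. On that circle, $h$, $h+w$ and $h-w$ are bounded below by positive constants. Now use $cd=h+w$, respectively $q=c(h-w)$. ∎

A *cell* occupies an open arc of $(0,\pi/2)$, on which we identify a bearing with its sine. With bit $0$, the vehicle flies straight and has a single trigger $h_0$ in the arc. With bit $1$, it uses one of the modes of Lemma 6, and its triggers are given by Table 1. Every trigger flips the bit. Write

$$\kappa=ch_0,\qquad \kappa_1=ch_1,\qquad \nu=\frac{c}{2h_0^2},\qquad S=\sqrt{(q-\kappa)^2+\kappa_1^2-\kappa^2}.$$

| Cell | Mode | Triggers of bit 1 | Condition on the input $q$ | Output |
|---|---|---|---|---|
| reflection | $-ch^3$ | $h_0$ | $0<q<\kappa$ | $2\kappa-q$ |
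| inversion | $-c$ | $h_0$ | $\nu<q<2\nu$ | $\nu+\nu^2/(q-\nu)$ |
| up | $-ch^3$ | $h_1>h_0$ | $0<q<2\kappa$ | $\kappa_1+S$ |
| down | $-ch^3$ | $h_0$ and $h_1<h_0$ | $0<q<\kappa$, $S^2>0$, $\kappa-\kappa_1+S<\sqrt{\kappa^2-\kappa_1^2}$ | $2\kappa-\kappa_1+S$ |

*Table 1: The four cells.*

**Lemma 7.** *Suppose the vehicle arrives at $h_0$ with bit $0$ and an input allowed by Table 1, and that the arc contains the motion described below. Then it leaves the arc toward larger bearings, with bit $0$ and the stated output.*

*Proof.* Since $g>0$, the variable $w$ decreases in the curved modes. The value of $h$ falls while $w>0$ and rises once $w<0$. At entry, $w/h_0$ equals $1-q/\kappa$ in the Kepler mode and $2\nu/q-1$ in the circular mode.

In the first two cells, $0<w<h_0$. The vehicle returns to $h_0$ with $w$ replaced by $-w$, which gives the outputs.

In the Kepler mode, $(q-ch)^2-(ch)^2$ is conserved. In an up cell, the vehicle reaches $h_1$ with $w<0$, whatever the initial sign of $w$. The register is then $\kappa_1+S$.

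In a down cell, $S^2>0$ means that the vehicle reaches $h_1$ while $w$ is still positive. The register is then $\kappa_1-S$. The bit flips, straight flight leads back to $h_0$, and the bit flips again. By the last condition in the table, the vehicle now turns back before reaching $h_1$. This second passage acts as a reflection and yields $2\kappa-(\kappa_1-S)$. ∎

We can make $h_0$ as small as we like while keeping $\kappa,\kappa_1$ or $\nu$ fixed, by adjusting $c$ and $h_1$. Our inputs will always keep the entry value of $|w|/h_0$ bounded away from $1$. Then $h/h_0$ stays in a compact subset of $(0,\infty)$ that does not depend on $h_0$.

Any finite list of cells can therefore be laid out in order on disjoint arcs, each containing the motion in its cell. We place the last cell first, and give each earlier cell a much smaller $h_0$. Call the result a *chain*.

Say that the register *holds $x\in D$ in the frame $(\lambda,\mu)$* if $q=\lambda x+\mu$, where $\lambda\ne0$ and $\inf_Dq>0$.

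**Lemma 8.** *Let $D$ be bounded.*

1. *If $f$ is admissible on $D$, then for every frame some chain takes $x$, held in that frame, to $f(x)$, held in some frame.*
2. *Any two frames on $D$ can be brought to a common frame, without changing the value held, by chains of reflection and inversion cells that begin with a reflection.*

*Proof.* A reflection with $\kappa>\sup q$ changes the frame to $(-\lambda,2\kappa-\mu)$. With one or two reflections, we can give $\lambda$ either sign and give $\mu$ any sufficiently large value, keeping $|\lambda|$ fixed. Call this a *shift*.

For the first claim, it suffices to treat the elementary operations. An affine map is only a change of frame, and needs no cell.

For $1/x$, shift to $\lambda>0$ and $\mu>\lambda\sup D$, then use an inversion with $\nu=\mu$. The output holds $1/x$ in the frame $(\mu^2/\lambda,\mu)$.

For $\sqrt{x^2+\sigma}$, choose $\beta>0$ with $\beta-\sigma>\sup_D(x^2+\sigma)$. Shift to a large $\mu$, and use an up cell with $\kappa=\mu$ and $\kappa_1^2=\kappa^2+\lambda^2\beta$. The register now holds $\sqrt{x^2+\beta}$ with slope $|\lambda|$. Shift again, to a negative slope and a large $\mu$, and use a down cell with $\kappa=\mu$ and $\kappa_1^2=\kappa^2-\lambda^2(\beta-\sigma)$. In this cell,

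$$S=|\lambda|\sqrt{x^2+\sigma}>0.$$

Since $\kappa-\kappa_1\to0$ as $\mu\to\infty$, the last condition of Table 1 holds for large $\mu$. The output holds $\sqrt{x^2+\sigma}$.

For the second claim, translate $D$ so that $\inf D>0$, and apply $1/x$ twice. The choice of $\mu$ in the second application gives the slope any sufficiently large value. A final shift does the same for the offset. ∎

**Proposition 2 (One Lap).** *Let $D\subset(0,1)$ and let $f:D\to(0,1)$ be admissible. There are a one-bit controller with circular and Kepler modes, a bearing $\varphi_*\in(\pi/2,\pi)$, an integer $R$, and a continuous increasing algebraic function $\varrho$ on $[0,1]$ with the following properties. Write $[x]$ for the state with bit $0$, $\varphi=3\pi/2$ and $d=\varrho(x)$. For $x\in D$:*

1. *If $f(x)<3/4$, the trajectory from $[x]$ reaches $[f(x)]$ after a time at least $1$ and finitely many flips.*
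2. *If $f(x)>3/4$, it reaches $\varphi_*$ with bit $1$ and $\dot\varphi>0$, after finitely many flips.*

*Up to that moment, the trajectory is unique and satisfies $2<d<R$. Moreover, $u_0=1$ on $[\pi,2\pi]$, there are no triggers in $[\varphi_*,2\pi]$, and $u_1$ may be chosen freely on $(\varphi_*,2\pi)$.*

*Proof.* Start in the frame $q=2-x$. By Lemma 8, there is a chain $\Gamma$ that takes $x$ to $f(x)$, and a chain $\Gamma'$ of reflections and inversions that takes the frame $q=2-y$ on $f(D)$ to the output frame of $\Gamma$.

Lay out $\Gamma$ in $(0,\pi/2)$. Lay out in $(\pi/2,\pi)$ the image of $\Gamma'$ under $\varphi\mapsto\pi-\varphi$, whose cells are met in reverse order. A mirrored cell, given an output of the original cell, starts with $w<0$ and $g<0$. By Lemma 6, it runs through the same values of $h$ and returns to its trigger with $-w$. It therefore undoes the original cell. After both chains, $q=2-f(x)$.

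Choose $\varphi_1>0$ so that all the arcs lie in $(\varphi_1,\pi-\varphi_1)$. Set $u_0=0$ on this interval and $u_0=1$ elsewhere, and set $u_1=0$ outside the cells. At $\pi-\varphi_1$ we have $V>0$. By Lemma 1, the vehicle then turns to the bearing $2\pi+\varphi_1$ and arrives with the same value of $q$. Going from $3\pi/2$ to $2\pi$ alone takes time at least $\pi/2$.

By Lemma 6, the range during the passage from $\varphi_1$ to $\pi-\varphi_1$ stays in a compact subset of $(0,\infty)$ independent of $x$. Divide the gains of all cells by a large $L$, which multiplies these ranges by $L$. This ensures $|u|\le1$ and $d>2$, including on the return turn, where $d(d+2)\ge V$. The lap now starts at $\varphi_1$ with $p=L/(2-x)$. The return turn leading to this point crosses $\varphi=3\pi/2$ at the range

$$\varrho(x)=1+\sqrt{1+2p+p^2/\sin^2\varphi_1}.$$

The last cell of the lap is a mirrored reflection. At its entry, $|w|/h_0=1-(2-f(x))/\kappa$, where $\kappa$ is its parameter before scaling. The largest bearing reached in this cell thus increases strictly with $f(x)$. Taking $\kappa>2$, let $\varphi_*$ be the largest bearing corresponding to the value $3/4$, and include it in the arc of the cell. Trajectories with $f(x)<3/4$ turn back before $\varphi_*$, and those with $f(x)>3/4$ reach it transversally.

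Every discontinuity of a sector law met before then is crossed with $\dot\varphi>0$ on both sides, which gives uniqueness. ∎

## 5 Safety Analysis

Apply Proposition 2 to the map $f$ of Proposition 1, and put

$$d_n=\varrho\big(1/z(Nn,Nn)\big).$$

These ranges are bounded, algebraic, and computable from $n$. Let $s_n$ be the state with bit $0$, $\varphi=3\pi/2$ and $d=d_n$. If $n\notin\mathcal H$, the vehicle started at $s_n$ flies laps forever in $2<d<R$. If $n\in\mathcal H$, it eventually reaches $\varphi_*$ with bit $1$. It remains to choose what happens beyond that bearing.

**Theorem 2 (Safety Is Undecidable).** *There is a fixed one-bit controller, all of whose modes have rational first integrals, such that the trajectory from $s_n$ satisfies $d<R$ forever if $n\notin\mathcal H$, and $d\to\infty$ if $n\in\mathcal H$.*

*Proof.* Take $u_1=0$ on $(\varphi_*,2\pi)$. A vehicle that crosses $\varphi_*$ with bit $1$ meets no further trigger and flies straight forever. The modes have rational first integrals by Theorem 1. ∎

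The complement of $\mathcal H$ is not recursively enumerable. Hence no sound proof system with recursively enumerable theorems proves safety from every safe state $s_n$ of this one controller. For proofs by invariant regions, the obstruction can be seen directly.

**Proposition 3.** *For some $n\notin\mathcal H$, no positively invariant set of this controller that is semialgebraic in $(d,g,h)$ for each bit value contains $s_n$ and has bounded range.*

*Proof.* Some $n\notin\mathcal H$ has an unbounded orbit under $C$. Otherwise we could decide $\mathcal H$ by iterating until the residue $1$ or a repetition appears. The trajectory from this $s_n$ visits states $[x]$ with $x>0$ arbitrarily small.

The states $s_{n'}$ with $n'\equiv1\pmod k$ also have the form $[x]$ with $x>0$ arbitrarily small, and their trajectories are unbounded. The set of $x$ for which $[x]$ belongs to the invariant would therefore have infinitely many connected components. A semialgebraic subset of the line has finitely many. ∎

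## 6 Reachability Analysis

We return to the region $V\le0$. We first treat a given initial pose, then all the poses covered by the reachability theorem of [11].

### 6.1 The Case of a Given Pose

**Theorem 3 (Reachability Is Undecidable).** *There is a fixed one-bit controller, all of whose modes have rational first integrals, for which $V\le0$ is positively invariant, and is reached from $s_n$ if and only if $n\in\mathcal H$.*

*Proof.* Take $u_1=u_*$ on $(\varphi_*,2\pi)$. Wherever $h<0$, both laws satisfy $u=1$ for $g\le0$ and $u\le1$ for $g>0$. By (2), $\dot V\le0$ there, which proves invariance.

If $n\notin\mathcal H$, then $d>2$, and hence $V>0$, at all times. If $n\in\mathcal H$, the vehicle crosses $\varphi_*$ with bit $1$ and $V>0$. By Lemma 1, it turns to $\varphi=7\pi/4$, where $d>\sqrt2$, then slides onto the orbit $V=-1/2$ and stays on it. ∎

**Remark 1.** In [11, Remark 1], progress functions give bounds on the time needed to reach $V\le0$. Here no total computable function of $n$ bounds this time for all $n\in\mathcal H$. Each lap takes time at least $1$, so such a function would decide $\mathcal H$.

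### 6.2 The Case of a Generic Pose

The states $s_n$ have to be set exactly, so one might hope that the difficulty is confined to exceptional initial poses. Sliding motion rules this out, because it erases the initial condition.

**Lemma 9.** *For every algebraic $d_*\ge1$, three memory values with circular modes bring the vehicle from every pose with $d>0$ and $0<\varphi<2\pi$ to the pose $\varphi=3\pi/2$, $d=d_*$, in finite time and without meeting the station.*

*Proof.* Use the following three phases in order.

| Phase | Sector law | Trigger ending the phase |
|---|---|---|
| 1 | $1$ if $g\le-\sqrt2/2$, and $0$ otherwise | $5\pi/4$ |
| 2 | $1$ | $7\pi/4$ |
| 3 | $u_*$ | $3\pi/2$ |

In Phase 1, straight flight takes a bearing in $(5\pi/4,2\pi)$ to $5\pi/4$, and a bearing in $(0,3\pi/4)$ to $3\pi/4$. In the sector $[3\pi/4,5\pi/4)$, the range grows at rate at least $\sqrt2/2$, and $\dot\varphi>1/2$ once $d>2$. Since $\dot\varphi>0$ at $3\pi/4$, the vehicle reaches $5\pi/4$ in every case.

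In Phase 2, the point $(dg,-dh)$ turns clockwise about $(0,1)$. The radius is $\rho=\sqrt{V+1}$, which is at least the initial value $\sqrt2/2$ of $|g|$. The point passes over the top of this circle. Before it can meet the origin, it meets the ray $\varphi=7\pi/4$, at $d=\sqrt2/2+\sqrt{\rho^2-1/2}$.

By Lemma 1, Phase 3 leads to $d=\sqrt2/2$ and then along $V=-1/2$. It ends at $\varphi=3\pi/2$ with $d=1-\sqrt2/2$. Multiplying the three laws by $(1-\sqrt2/2)/d_*$ changes this final range to $d_*$. ∎

Running these phases with $d_*=d_n$, and then passing to bit $0$ of the controller of Theorem 3, gives the following.

**Theorem 4 (Station Keeping from a Generic Pose).** *There is a computable sequence of controllers $K_n$, each with five memory values, a designated initial value, and only modes with rational first integrals. They differ only in one gain. From every pose with $d>0$ and $0<\varphi<2\pi$, the trajectory under $K_n$ is unique, is defined for all $t\ge0$, and has finitely many memory updates in bounded time. Furthermore:*

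- *if $n\in\mathcal H$, every such trajectory eventually stays in $V\le0$;*
- *if $n\notin\mathcal H$, every such trajectory eventually stays in $V>0$.*

With Theorem 2 in place of Theorem 3, either all these trajectories are bounded or all escape to infinity. No algorithm distinguishes the two cases.

**Remark 2.** The edge-triggering convention matters only at bearings that are triggers for both bit values. After a flip at such a bearing, our trajectories move a uniformly positive distance away before returning. In a formalism where a guard fires whenever it holds, a second bit can disable the guard until the bearing has moved by a small fixed amount. Theorems 2 and 3 then hold with two bits.

## 7 Related Work

The analyses in [8] and [11] concern one memoryless law. The first uses interval methods, and the second uses Darboux polynomials together with the liveness rule of [15]. Neither classifies integrable modes or gives a lower bound on verification. The local obstructions used in Section 3, at a saddle-node and at a nonresonant equilibrium, are classical; see [7] for background. Their application to (1) is what yields Theorem 1.

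Hybrid systems in general have no complete effective proof calculus [14]. For piecewise constant derivatives, reachability is decidable in the plane and undecidable in dimension three [2]. Planar models become undecidable under extensions such as infinite partitions [3]. Miranda and Ramos [13] simulate Turing machines with planar billiards whose walls have infinitely many oscillations. Our plant is fixed and has no walls or resets, and its controller has finitely many thresholds on a single angle.

The closest work on the computational side is that of Kurganskyy, Potapov and Sancho-Caparrini [10]. They prove undecidability for one-dimensional piecewise maps built from powers, roots and affine functions. We owe to that work the idea of keeping a copy of a counter in the low-order part of a real number while the leading part is consumed. Koiran and Moore [9] simulate Conway maps without tests by means of trigonometric functions. Squaring, trigonometric functions and free branching are not among our elementary operations. We replace them by folds and by identity (5), a form of the classical continued fraction $\sqrt{1+1/n}=[1;\overline{2n,2}]$.

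Positive results are available under robustness assumptions [1, 6]. They are consistent with ours, since our encoding needs exact bearings and unperturbed dynamics.

## 8 Discussion and Conclusion

We have listed the polynomial modes of the bearing-only Dubins vehicle that have rational first integrals, and shown that these modes can carry a universal computation. The construction has three parts. Folds and square roots simulate a counter machine without tests. Circular and Kepler arcs perform these operations under the control of one bit. A sliding phase loads the input from any generic pose.

Designing every mode to have an explicit invariant can simplify individual proofs. It cannot give a decision procedure for any class of laws that contains the one-bit controllers used here.

Our results do not settle decidability for memoryless laws, or for controllers restricted to Jaulin's two modes $1$ and $-h$. The construction also uses many sectors and gains, and we do not know how few would suffice.
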